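# The Key Size of Private Coding with a Sequential Encoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amount of secret key needed for sequential private delivery is studied. A user requests $K$ files, one at a time, from a finite database that is correlated with a private attribute $X$ taking $m$ values. A randomized encoder knows $X$ and shares a uniform key with the user, but does not know the future demands. Each file must be decoded immediately and without error, and the transcript must be independent of $X$. The existing scheme uses a key of size $m$. We show that, for every such database, the smallest key size $T^*$ satisfies
$$\log S\le \log T^*\le \log S+\log(K+\ln m)+12 .$$
Here $\log S$ is the maximal leakage from $X$ to $K$ adaptively chosen files, which is also a minimax regret under logarithmic loss. The lower bound is exact when the files are functions of $X$. In the worst case, neither $K$ nor $\ln m$ can be removed from the upper bound. In particular, there are databases with arbitrarily small maximal leakage for which one key bit suffices offline, while $T^*=\min\{m,K+1\}$. As an application, we find the optimal key rate for memoryless databases with a fixed number of files.

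## I. Introduction

Our setting is the delivery problem of Zamani, Oechtering, Gündüz and Skoglund [1]. A database holds files $Y_1,\dots,Y_N$ of $F$ bits each, jointly distributed with a private attribute $X$ that takes $m$ values. At time $i\le K$ a user asks for $Y_{d_i}$. The encoder must answer over a public link before it learns the next demand. The user recovers the file with the help of a shared key of size $T$, and an adversary who sees every answer must learn nothing about $X$.

The scheme of [1] fixes $T=m$, encrypts $X$ with a one-time pad, and aims at a short average length. Its key is therefore as large as the attribute, however little the files say about it. We ask how large the key has to be, and how much of it is due to the encoder being sequential.

Key requirements have been studied since Shannon [2], who treats the case where the whole message is secret. A zero-delay version of that case is considered in [3]. In [4], secrecy by design is introduced for a single file, where a key of size $m$ is sufficient, and is necessary when $X$ is a function of the file. In [5], the trade-offs between key, compression and several measures of ciphertext leakage are studied. In [6], the file is padded instead of $X$ when its alphabet is smaller. For arbitrary databases, we know of no earlier upper bound better than $\min\{m,2^{KF}\}$.

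Maximal leakage is studied in [7] and equals the logarithm of Shtarkov's sum [8]. In [9, Lemma 2], this sum is shown to be a lower bound on the expected size of a list that contains the data and is independent of the secret. The contextual Shtarkov sum is introduced in [10], where its logarithm is shown to be the minimax regret of sequential probability assignment with contexts. Our converse combines the list argument of [9] with the quantity of [10].

The main contribution of this paper is a code that comes within $\log(K+\ln m)+12$ key bits of that converse, with exactly zero error and exactly zero leakage. A random codebook fails with small positive probability, which the model does not allow. We remove the failures by means of an inequality of Feige [11], and we let the two halves of the key space cancel each other's leakage. We also show that the additional term is needed in the worst case, and we find the exact key size for deterministic databases and for databases that rarely reveal $X$ and are otherwise erased.

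## II. System Model and Problem Formulation

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The attribute $X$ takes each of the $m$ values in $\mathcal X$ with positive probability. Every file takes values in $\mathcal Y=[2^F]$. The key $W$ is uniform on $[T]$ and independent of $(X,Y_1,\dots,Y_N)$.

The demand vector $d=(d_1,\dots,d_K)$ does not depend on the data. It belongs to a known nonempty set $\mathcal A\subseteq[N]^K$, and only prefixes $d^i$ of vectors in $\mathcal A$ are considered below. In [1], $\mathcal A$ consists of all vectors with distinct entries. If $|\mathcal A|=1$, the demands are known in advance.

At time $i$ the encoder draws a binary string $\mathcal C_i$ from a distribution that depends on
$$(X,\,W,\,d^i,\,Y_{d_1},\dots,Y_{d_i},\,\mathcal C^{i-1}).$$
Thus it uses $X$ and local randomness, as the scheme of [1] does. The user applies a decoder $\mathcal D_i$ with values in $\mathcal Y$. The code is *valid* if it is lossless and perfectly private, that is, if for every $d\in\mathcal A$,
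$$\mathbb P\big(\mathcal D_i(W,d^i,\mathcal C^i)=Y_{d_i}\big)=1\quad\text{for all }i\in[K],\qquad I(\mathcal C^K;X)=0. \tag{1}$$
The problem is to determine
$$T^*=\min\{T:\text{ a valid code with key size }T\text{ exists}\}.$$
By [1, Theorem 1], $T^*\le m$.

For comparison, an offline encoder receives $Y_d=(Y_{d_1},\dots,Y_{d_K})$ as a single file. We write $T_{\rm off}$ for its smallest key size, maximized over $d\in\mathcal A$.

Let $P_x(y^i|d^i)=\mathbb P(Y_{d_1}=y_1,\dots,Y_{d_i}=y_i\mid X=x)$. Define
$$G_K(d^K,y^K)=\max_xP_x(y^K|d^K),\qquad G_{i-1}(d^{i-1},y^{i-1})=\max_{d_i}\sum_{y_i}G_i(d^i,y^i), \tag{2}$$
and put $S=G_0$. This is the worst-case contextual Shtarkov sum of [10], with the demands as contexts.

For a fixed $d$, let $S_d=\sum_{y^K}\max_xP_x(y^K|d)$, so that $\log S_d$ is the maximal leakage from $X$ to $Y_d$. Fixing the demands in (2), or replacing the maxima over demands by sums, gives
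$$1\le\max_{d\in\mathcal A}S_d\le S\le\sum_{d\in\mathcal A}S_d. \tag{3}$$

**Remark 1.** The maximizing $d_i$ in (2) may depend on $y^{i-1}$. Hence $\log S$ is the largest maximal leakage to a reader who chooses each file after seeing the previous ones. The user in our model does not choose in this way.

When the demands are clear, we write $P_x(h)$ for the probability of a word $h$, and $P_x(b|h)$ for the conditional probability that the next file equals $b$. If $P_x(h)=0$, then $P_x(\cdot|h)$ is an arbitrary distribution.

## III. Main Results

We begin with three lemmas, and then give the achievable scheme, the converse and the matching examples. The first lemma provides the contextual normalized maximum likelihood distribution of [10].

**Lemma 1** ([8], [10]). *There are distributions $Q(\cdot|y^{i-1},d^i)$ on $\mathcal Y$ whose products $Q(y^i|d^i)=\prod_{j\le i}Q(y_j|y^{j-1},d^j)$ satisfy*
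$$P_x(y^i|d^i)\le S\,Q(y^i|d^i)\qquad\text{for all }x,\ i,\ d^i,\ y^i .$$

*Proof.* Take $Q(b|y^{i-1},d^i)$ proportional to $G_i(d^i,y^{i-1}b)$, or uniform if all these numbers vanish. By (2),
$$G_i(d^i,y^i)\le Q(y_i|y^{i-1},d^i)\,G_{i-1}(d^{i-1},y^{i-1}).$$
Iterating gives the claim for $i=K$. For $i<K$, extend $d^i$ to a vector in $\mathcal A$ and sum over the remaining files. ∎

Next we describe codes from the adversary's side. A *state* at time $i$ consists of a word $h_w\in\mathcal Y^i$ for each key $w$ and a distribution $\mu_x$ on $[T]$ for each $x$. The word $h_w$ stands for what key $w$ has decoded, and $\mu_x$ for the posterior of the key given $X=x$. Initially the words are empty and every $\mu_x$ is uniform.

Given the next demand, a *move* is a random experiment with countably many outcomes, all of positive probability. It produces symbols $B_w\in\mathcal Y$ and distributions $\mu'_x$ on $[T]$ such that
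$$\mathbb E\big[\mu'_x(w)\,\mathbf 1\{B_w=b\}\big]=\mu_x(w)\,P_x(b|h_w)\qquad\text{for all }x,w,b. \tag{4}$$
The new state consists of the words $h_wB_w$ and the distributions $\mu'_x$. A *strategy* specifies a move in each of the $K$ rounds, for every history of demands and outcomes.

**Lemma 2.** *A valid code with key size $T$ exists if and only if a strategy with $T$ keys exists. In that case, there is a valid code with key size $T$ in which every message has $F+\lceil\log(mT)\rceil$ bits.*

*Proof.* Consider any code that decodes correctly up to time $i$, and a transcript $c^i$ of positive probability given $X=x$. Let $h_w$ be the word decoded with key $w$, and let $\mu_x(w)=\mathbb P(W=w\mid x,c^i)$. Given $X$ and the first $i$ requested files, $(W,\mathcal C^i)$ is independent of $Y_{d_{i+1}}$. Hence
$$\mathbb P(W=w,\,Y_{d_{i+1}}=b\mid x,c^i)=\mu_x(w)P_x(b|h_w). \tag{5}$$

If the code is valid, the law of $\mathcal C_{i+1}$ given $(x,c^i)$ does not depend on $x$. Take this message as the outcome, the decoder outputs as the $B_w$, and the new posteriors as the $\mu'_x$. Conditioning the left side of (5) on $\mathcal C_{i+1}$ gives (4).

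Conversely, take a strategy. For an outcome $c$, write $B^c_w$ and $\mu^c_x$ for its symbols and distributions. The vectors
$$\big(\mu^c_x(w)\mathbf 1\{B^c_w=b\}\big)_{x,w,b}$$
lie in a hyperplane of $\mathbb R^{mT2^F}$, and their mean lies in their convex hull. By Carathéodory's theorem, each move can be replaced by a distribution $\pi$ on at most $mT2^F$ of its outcomes that still satisfies (4).

On seeing $X=x$, $W=w$ and the new file $b$, the encoder sends the index of $c$ with probability
$$\frac{\pi(c)\,\mu^c_x(w)\,\mathbf 1\{B^c_w=b\}}{\mu_x(w)\,P_x(b|h_w)}. \tag{6}$$
The user outputs $B^c_W$.

Suppose inductively that decoding has been correct so far and that $\mu_x$ is the true posterior. By (5), the denominator in (6) is almost surely positive. By (4), the probabilities (6) sum to one. Decoding is correct because of the indicator. Moreover,
$$\mathbb P(\mathcal C_{i+1}=c,\,W=w\mid x,c^i)=\pi(c)\,\mu^c_x(w).$$
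So the message has law $\pi$ for every $x$, and the new posterior is $\mu_x^c$. This completes the induction and proves (1). ∎

In particular, $T^*$ is the smallest key size at which the optimal average length studied in [1] is finite.

The third lemma turns a likely event into a certain one without changing any marginal. It uses Feige's inequality [11, Theorem 1]: if $\xi_1,\dots,\xi_n$ are independent and nonnegative with means at most $1$, then
$$\mathbb P\Big(\sum_w\xi_w<\sum_w\mathbb E\xi_w+1\Big)\ge\frac1{13}. \tag{7}$$

**Lemma 3.** *Let $q_1,\dots,q_n$ be distributions with finite supports, and let $\Omega$ be the product of the supports. Let $\mathcal G\subseteq\Omega$ have probability greater than $12/13$ under $q_1\times\dots\times q_n$. Let $\mathcal G^+$ be the set of points of $\Omega$ that differ from some point of $\mathcal G$ in at most one coordinate. Then some distribution on $\mathcal G^+$ has marginals exactly $q_1,\dots,q_n$.*

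*Proof.* The marginals of distributions on $\mathcal G^+$ form a polytope. Suppose that $(q_w)_w$ lies outside it. By separation, there are functions $f_w$, with means $a_w$ under $q_w$, such that
$$\sum_wf_w(b_w)>\sum_wa_w\qquad\text{for all }b\in\mathcal G^+. \tag{8}$$
After adding constants, each $f_w$ has minimum $0$ on the support of $q_w$. Choose $v$ with $a_v$ largest. Then $a_v>0$, since otherwise both sides of (8) vanish.

Apply (7) to the variables $f_w/a_v$ with $w\ne v$. The event
$$\sum_{w\ne v}f_w(b_w)<\sum_{w\ne v}a_w+a_v$$
has product probability at least $1/13$, so it contains a point of $\mathcal G$. Replace coordinate $v$ of this point by a zero of $f_v$. The result lies in $\mathcal G^+$ and violates (8). ∎

We can now state the main result.

**Theorem 1.** *For every database and every $\mathcal A$, a valid code exists for each even key size $T\ge3600\,S\,(K+\ln m)$. In particular,*
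$$T^*\le\min\big\{m,\ 2^{12}\,S\,(K+\ln m)\big\}. \tag{9}$$

*Sketch of proof.* Appendix A contains the full argument. Each key decodes a word drawn symbol by symbol from $Q$. Under $X=x$, key $w$ is weighted by the likelihood ratio $P_x(h_w)/Q(h_w)$, as in the likelihood encoder [12].

The total of these weights fluctuates with $x$, which would leak information. We therefore split the keys into two halves that draw their symbols in turn. The resting half absorbs the fluctuation of the moving half.

This works as long as the fluctuations stay small for every $x$. We control them with an exponential potential, as in balancing games [13]. Under independent draws the potential does not grow in expectation. By Lemma 3, the draws can be correlated so that it grows by at most a constant factor per turn on every outcome. The initial potential accounts for $\ln m$, and the $2K$ turns account for $K$. ∎

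The converse is as follows.

**Theorem 2.** *For every database and every $\mathcal A$, we have $T^*\ge S$. This bound holds even if the encoder sees all $N$ files from the start. If every file is a function of $X$, then $T^*=S$.*

*Proof.* Take a valid code. Let $R_i(d^i,y^i)$ be the expected number of keys that decode $\mathcal C^i$ to the word $y^i$ under the demands $d^i$. The law of $\mathcal C^{i-1}$ does not depend on $d_i$. Therefore
$$\sum_{y_i}R_i(d^i,y^i)=R_{i-1}(d^{i-1},y^{i-1})\quad\text{for every }d_i,\qquad R_0=T.$$
By correct decoding and then by privacy,
$$P_x(y^K|d^K)\le\mathbb P(\text{some key decodes }\mathcal C^K\text{ to }y^K\mid X=x)\le R_K(d^K,y^K).$$
Thus $G_K\le R_K$. Backward induction in (2) gives $G_i\le R_i$ for all $i$, and so $S\le T$. The argument does not depend on which files the encoder sees.

Now let the files be functions of $X$. Then $G_i(d^i,y^i)$ is an integer, and it is positive exactly when some $x$ produces $y^i$. Take $T=S$. We keep the keys partitioned into blocks, one for each word that can occur. The block of $y^i$ has at least $G_i(d^i,y^i)$ keys, and $\mu_x$ is uniform on the block of the word produced by $x$.

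Consider the next demand and the block of $y^i$, of size $n$. By (2), we can choose integers $n_b\ge G_{i+1}(d^{i+1},y^ib)$, one for each possible next symbol $b$, with sum $n$. Split the block uniformly at random into parts of these sizes, and give part $b$ the symbol $b$. If $x$ produces $y^ib$, let $\mu'_x$ be uniform on part $b$. For such $x$ and $w$ in the block, the left side of (4) is $(n_b/n)(1/n_b)=1/n$, as required. In all other cases both sides vanish. Lemma 2 completes the proof. ∎

With known demands we have $S=S_d\le T_{\rm off}$. Receiving the files one by one then costs at most $\log(K+\ln m)+12$ extra key bits. Not knowing the demands can cost much more.

**Example 1.** Let $N=2^K-1$, $X\in\{0,\dots,N\}$ and $Y_j=\mathbf 1\{X\ge j\}$, and allow all vectors of distinct demands. Any $K$ distinct files take $K+1$ joint values, whereas binary search reaches $2^K$ words. Theorem 2 gives
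$$T_{\rm off}=K+1,\qquad T^*=2^K .$$
More generally, regard binary files that are functions of $X$ as a class of functions on $[N]$ indexed by $x$. With the same demand set, $T_{\rm off}=2^K$ exactly when the VC dimension of the class is at least $K$. In contrast, $T^*=2^K$ exactly when its Littlestone dimension [14] is at least $K$.

The next result shows that the factor $K+\ln m$ in (9) is needed, even with known demands.

**Theorem 3.**

*(a) Let $m\ge2$ and $0<\epsilon\le1/(mK)$. Given $X$, let the files be independent, each equal to $X$ with probability $\epsilon$ and to an erasure symbol $\mathsf e$ otherwise. Then, for every $\mathcal A$ whose vectors have distinct entries,*
$$S\le1+mK\epsilon,\qquad T_{\rm off}=2,\qquad T^*=\min\{m,K+1\}.$$

*(b) Let $K\ge1$, let $\sigma\ge2$ be an even integer, and let $m\ge\sigma^2$. For sufficiently large $F$, there is a database with known demands, $|\mathcal X|\le m$ and $S\le\sigma$, for which*
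$$T^*\ge\tfrac18\min\{m,\ \sigma(K+\ln m)\}.$$

The proof is in Appendix B. By (a), when $K\ge m-1$, the key size $m$ used in [1] is exactly optimal for some databases that are arbitrarily close to being independent of $X$. By (b) and (9), in the stated range, the largest key length required by databases with $|\mathcal X|\le m$ and $S\le\sigma$ is
$$\log\min\{m,\ \sigma(K+\ln m)\}+O(1),$$
with an absolute constant.

**Remark 2.** By Lemma 2, all our codes can be taken to have total length $K(F+\lceil\log(mT)\rceil)$. We do not claim that they minimize the average length for their key size, or that they can be computed efficiently.

### A. Application: Memoryless databases and cache-aided networks

**Corollary 1.** *Fix $N$, $K$, $\mathcal A$ and a finite source $(X,Y_1,\dots,Y_N)$ with Shtarkov sums $S_d$. Form the attribute and the $N$ files from $\ell$ independent copies of this source, and let $T^*_\ell$ be the smallest key size. Then*
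$$\log T_\ell^*=\ell\max_{d\in\mathcal A}\log S_d+O(\log\ell)\qquad(\ell\to\infty).$$

*Proof.* For a fixed $d$, the Shtarkov sum of the product source is $S_d^\ell$. By (3) and Theorems 1 and 2, the difference $\log T^*_\ell-\ell\max_d\log S_d$ lies between $0$ and $\log|\mathcal A|+\log(K+\ell\ln m)+12$. ∎

For instance, let a single file be the output of a binary symmetric channel with input $X$ and crossover probability $\delta\le1/2$. The optimal key rate is then $1+\log(1-\delta)$, while padding either $X$ or the file uses rate $1$.

In the cache-aided network of [1], the server forms the $J$ multicast blocks of the scheme of [15] and passes them to the encoder one at a time. Treat these blocks as files requested in a known order. Let $\log S'$ be the maximal leakage from $X$ to the blocks, maximized over the users' demands.

The encoder (6) needs only $X$, the key, the demands, the current block and the earlier messages, so it fits that model. By Theorem 1, one key of size at most $2^{12}S'(J+\ln m)$ serves all demands. This is an achievability statement only, since other schemes could exploit the caches.

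## Appendix A

### Proof of Theorem 1

By Lemma 2, it suffices to construct a strategy. Split $[T]$ into halves $I_1$ and $I_2$, and put
$$\nu=\frac{T}{2S}\ge1800\,(K+\ln m).$$

**Configurations.** A configuration consists of words $h_w$ with $Q(h_w)>0$ and, for each $x$, real numbers $\theta_{x,1},\theta_{x,2}$ with sum $1$. Each word is evaluated under the demand prefix of its own length. Define
$$s_{x,w}=\frac{P_x(h_w)}{S\,Q(h_w)},\qquad Z_{x,a}=\frac1\nu\sum_{w\in I_a}s_{x,w}\quad(a=1,2).$$
By Lemma 1, $s_{x,w}\in[0,1]$. Let $V_{x,1},\dots,V_{x,6}$ be the six numbers
$$\pm(Z_{x,1}-1),\qquad\pm(Z_{x,2}-1),\qquad\pm(\theta_{x,1}-\tfrac12).$$
The configuration is *good* if $V_{x,j}\le1/2$ for all $x$ and $j$. In that case $Z_{x,a}\ge1/2$ and $\theta_{x,a}\in[0,1]$, so
$$\mu_x(w)=\frac{\theta_{x,a}\,s_{x,w}}{\nu Z_{x,a}}\qquad(w\in I_a) \tag{10}$$
is a distribution on $[T]$.

We start with empty words and $\theta_{x,a}=1/2$. Then $Z_{x,a}=1$, all $V_{x,j}$ vanish, and each $\mu_x$ is uniform.

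**Turns.** When a demand arrives, $I_1$ takes a turn and then $I_2$ takes a turn. A turn of $I_a$ starts from a good configuration. Every $w\in I_a$ appends a symbol $B_w$ with marginal law $q_w=Q(\cdot|h_w)$. The joint law of these symbols is chosen below. Writing primes for the new values, we set
$$\theta'_{x,a}=\theta_{x,a}\frac{Z'_{x,a}}{Z_{x,a}},\qquad\theta'_{x,3-a}=1-\theta'_{x,a}. \tag{11}$$
For $w\in I_a$ and every $b$,
$$\mathbb E\big[s'_{x,w}\mathbf 1\{B_w=b\}\big]=\frac{P_x(h_wb)}{S\,Q(h_w)}=s_{x,w}P_x(b|h_w). \tag{12}$$
This also holds when $q_w(b)=0$, because Lemma 1 then gives $P_x(h_wb)=0$. Summing over $b$ shows that $\mathbb Es'_{x,w}=s_{x,w}$. Hence a turn also preserves the means of all the $Z$'s and $\theta$'s.

**Two turns form a move.** Suppose that all configurations reached are good. For $w\in I_a$, (10) and (11) give
$$\mu'_x(w)=\frac{\theta_{x,a}\,s'_{x,w}}{\nu Z_{x,a}}.$$
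By (12), the moving keys therefore satisfy (4) over their own turn. For a resting key, only the factor $\theta_{x,3-a}$ in (10) changes, so $\mathbb E\mu'_x(w)=\mu_x(w)$.

In a full round, each key moves once and rests once. Conditioning on the outcome of the first turn shows that (4) holds over the round for the keys of both halves. Only the marginals within each turn, given the past, were used. It remains to choose the joint laws so that every configuration reached is good.

**The potential.** Let $\lambda=1/50$ and $\kappa=1/500$, and define
$$\Phi=\sum_x\sum_{j=1}^6\exp\Big(\lambda\nu V_{x,j}-\kappa\sum_{w\in[T]}s_{x,w}^2\Big).$$
Initially $\Phi\le6m$.

*Claim 1. If $\ln\Phi\le\nu/250$, the configuration is good.*

Fix $x$ and let $M=\max_jV_{x,j}$. Since $s_{x,w}\in[0,1]$,
$$\sum_ws_{x,w}^2\le\nu(Z_{x,1}+Z_{x,2})\le\nu(2+2M).$$
The term of $\Phi$ that attains $M$ now gives $\lambda M-\kappa(2+2M)\le1/250$. This reads $0.016\,M\le0.008$, so $M\le1/2$.

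*Claim 2. From a good configuration, the joint law in a turn can be chosen so that $\Phi'\le14\,\Phi$ on every outcome.*

Fix $x$ and $j$, and put $\Delta_w=s'_{x,w}-s_{x,w}$ for $w\in I_a$. This is a function of $B_w$ with mean zero and absolute value at most $1$. By (11),
$$\nu(V'_{x,j}-V_{x,j})=\gamma\sum_{w\in I_a}\Delta_w,\qquad\gamma\in\{0,\ \pm1,\ \pm\theta_{x,a}/Z_{x,a}\}.$$
The coefficient $\gamma$ is fixed before the turn, and $|\gamma|\le2$ because the configuration is good. The $(x,j)$ term of $\Phi$ is thus multiplied by
$$\prod_{w\in I_a}\exp\big(u_w-\kappa\Delta_w^2\big),\qquad u_w=(\lambda\gamma-2\kappa s_{x,w})\Delta_w .$$
We have $|u_w|\le0.044\,|\Delta_w|$, and hence $u_w^2\le\kappa\Delta_w^2$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, each factor has mean at most $1$.

If the symbols were drawn independently, we would therefore have $\mathbb E\Phi'\le\Phi$. By Markov's inequality, the event $\Phi'>13\Phi$ would have probability strictly less than $1/13$. So Lemma 3 applies to $\mathcal G=\{\Phi'\le13\Phi\}$.

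Changing one symbol changes every exponent in $\Phi'$ by at most $2\lambda+\kappa=0.042$. On $\mathcal G^+$ we thus have
$$\Phi'\le13e^{0.042}\,\Phi<14\,\Phi.$$
Lemma 3 supplies a law on $\mathcal G^+$ with marginals $q_w$, which proves Claim 2.

**Conclusion.** Use the law of Claim 2 in every turn. There are $2K$ turns. By induction, for all demands, every configuration reached satisfies
$$\ln\Phi\le\ln(6m)+2K\ln14\le7.2\,(K+\ln m)\le\frac{\nu}{250},$$
and is good by Claim 1. Hence the strategy exists.

The least even integer that is at least $3600\,S(K+\ln m)$ is at most $2^{12}S(K+\ln m)$. Together with $T^*\le m$, this gives (9). ∎

## Appendix B

### Proof of Theorem 3

**A counting bound.** Consider a slightly more general erasure database. Let $X=(X_1,X_2)\in[g]\times[k]$ and $Y_i=(X_1,E_i)$. Given $X$, the $E_i$ are independent, equal to $X_2$ with probability $\epsilon>0$ and to $\mathsf e$ otherwise. All vectors of distinct demands give the same law, so
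$$S=S_d=g\Big[(1-\epsilon)^K+k\big(1-(1-\epsilon)^K\big)\Big]\le g(1+kK\epsilon). \tag{13}$$

Fix a strategy, and call a key $w$ *alive* for $x$ if $\mu_x(w)>0$. By (4), a key that is not alive for $x$ never becomes alive for $x$ later.

*Claim 3. In any state reached with $r$ rounds left, and for every $j\in[g]$, at least $\min\{k,r+1\}$ keys are alive for some $x\in\{j\}\times[k]$.*

Let $n$ be the number of these keys, and suppose that $n\le r$. Call a key *shared* if it is alive for at least two values in $\{j\}\times[k]$.

Let $w$ be shared and alive for $x=(j,x_2)$. By (4), the next move has an outcome with $B_w=(j,x_2)$. No value of $X$ other than $x$ can produce this symbol. So, again by (4), $w$ is not shared after that outcome.

Following such outcomes removes at least one shared key per round. After at most $n\le r$ rounds, no key is shared. Each of the $k$ values still has a live key, so $n\ge k$. This proves Claim 3.

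**Part (a).** Take $g=1$ and $k=m$. Then (13) gives the bound on $S$. Claim 3, applied to the initial state, gives $T^*\ge\min\{m,K+1\}$.

Since $T^*\le m$, equality follows from a strategy with $K+1$ keys. Call a key *free* if its word contains only erasures. We maintain that each $\mu_x$ is constant on the free keys, and that every other key can be alive only for one value of $X$, its owner.

In a move, each owned key draws a symbol from its owner's law and keeps its weights. For the free keys, draw a variable $U$ that equals each $x$ with probability $\epsilon$, and equals $\mathsf e$ with probability $1-m\epsilon$.

- If $U=\mathsf e$, all free keys receive $\mathsf e$ and keep their weights.
- If $U=x$, a uniformly chosen free key receives the symbol $x$, and the other free keys receive $\mathsf e$. The chosen key becomes owned by $x$ and takes all the weight that $\mu_x$ had on free keys. For each $x'\ne x$, the weight of $\mu_{x'}$ on free keys is spread evenly over the remaining free keys.

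At most one key stops being free in each round. So at least two keys are free before every move, and the rule is well defined.

Owned keys satisfy (4) directly. For a free key $w$, symmetry gives $\mathbb E\mu'_x(w)=\mu_x(w)$. The event $B_w=x$ contributes $\epsilon\mu_x(w)$ to this mean, and the symbols $x'\ne x$ contribute nothing. The erasure therefore contributes $(1-\epsilon)\mu_x(w)$, and (4) holds.

For the offline problem, the block $Y_d$ reveals $X$ with probability $p=1-(1-\epsilon)^K\le1/m$, and equals $\mathsf e^K$ otherwise. Use the move above once, with two keys and with $p$ in place of $\epsilon$. When $U=x$, give the chosen key a word drawn from $P_x$ conditioned on differing from $\mathsf e^K$. The same calculation gives (4), so $T_{\rm off}\le2$. By (13), $S_d>1$, so Theorem 2 gives $T_{\rm off}=2$.

**Part (b).** Let $g=\sigma/2$ and $N=K$, with the files requested in order. We use two databases, with smallest key sizes $T_1$ and $T_2$.

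The first is the erasure database above, with $k=\lfloor m/g\rfloor$ and $\epsilon=1/(kK)$. By (13), $S\le\sigma$. After the first round, keys that are alive for different values of $X_1$ are distinct. Claim 3 with $r=K-1$ gives
$$T_1\ge g\min\{k,K\}\ge\tfrac12\min\{m,\sigma K\}.$$

The second uses a standard gap between fractional and integral covering. Let $t=\lfloor\log_4(m/g)\rfloor\ge1$. Let $X_1\in[g]$, and let $X_2$ range over the $t$-element subsets of $[2t]$, so that $|\mathcal X|\le g4^t\le m$. The first file consists of $X_1$ and a uniform element of $X_2$, and the other files are constant. Then $S=g\cdot2t\cdot(1/t)=\sigma$.

Fix a first message of positive probability. By privacy, it has positive probability under every $x$. So for every $x$, some key decodes it to a symbol that $x$ can produce. For each value of $X_1$, the decoded elements of $[2t]$ must therefore meet every $t$-element subset. This requires $t+1$ of them. Since $m/g\ge\sqrt m$,
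$$T_2\ge g(t+1)\ge\frac\sigma2\log_4\sqrt m\ge\frac{\sigma\ln m}6 .$$

Finally,
$$\min\{m,\sigma(K+\ln m)\}\le\min\{m,\sigma K\}+\sigma\ln m\le2T_1+6T_2\le8\max\{T_1,T_2\}.$$
So one of the two databases has the required property. ∎
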